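# Tuning ASA - Near-Minimax Regret on Stationary Losses with Three or More Actions, but Only for a Known Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Scientific workflows can hide queue waiting times by submitting jobs early, provided that these times can be learnt. The Adaptive Scheduling Algorithm (ASA) of Souza et al. chooses among $m$ candidate waiting times and penalises the candidates that miss. Its update has one free parameter, the learning-rate schedule. We determine how far a deterministic schedule can improve ASA on independent, identically distributed 0/1 losses. Every schedule chosen without knowing the horizon has linear regret on some stationary queue. The published convergence bound also fails, already for the value $m=53$ used in the original evaluation. In contrast, for $m\ge3$ and a known horizon $T\ge m$, we construct a positive, non-monotone schedule with regret $O((\sqrt{mT}+m^2)\ln^3T)$. For $T\ge m^3$ this matches, up to the logarithmic factor, the lower bound for all bandit algorithms. The schedule never sees the data, yet its very large rates make the unmodified update run an adaptive elimination tournament.

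## 1 INTRODUCTION

In High Performance Computing centres, a workflow that requests resources stage by stage waits in the batch queue once per stage. Souza et al. [1] reduce this delay by submitting each request while the preceding stage is still running. Their algorithm, ASA, learns how early to submit. It samples waiting times from a probability vector, collects losses in mini-batches, and lowers the weights of the sampled alternatives exponentially in their losses.

This update omits the usual correction for bandit feedback: a loss is not divided by the probability of the action that incurred it. A good action that is tried often can therefore be penalised as much as a bad action that is tried rarely. We ask whether the learning rates can compensate for this, with the rest of the algorithm left unchanged.

In this paper we answer the question for stationary 0/1 losses and deterministic schedules. No single schedule has sublinear regret on all stationary queues. If the schedule may depend on the horizon $T$, and there are $m\ge3$ actions, then ASA can achieve regret $O((\sqrt{mT}+m^2)\ln^3T)$. This second result is our main contribution. A fixed, non-monotone list of positive learning rates makes the weights store counters, compare them with thresholds, and stop testing an action once it is found to be worse. To our knowledge, no sublinear regret bound was previously known for this update under noisy losses.

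## 2 Background and Related Work

Algorithm 1 of [1] can be written in terms of *depths* $z_1,\dots,z_m$, initially zero. For each case $t=1,2,\dots$, it draws an action $A_t=a$ with probability proportional to $e^{-z_a}$ and observes the loss $\ell_t(a)\in\{0,1\}$. We call a loss of 1 a *miss*.

A mini-batch, or *round*, ends when the loss of some action in that round exceeds 1, that is, at its second miss. If action $a$ missed $n_{k,a}$ times in round $k$, the update is

$$z_a\leftarrow z_a+\gamma_k\,n_{k,a}.\tag{1}$$

A *schedule* is a deterministic real sequence $(\gamma_k)$.

### 2.1 Related Work

The closest guarantee is Theorem 1 of [1], whose proof takes $\gamma_k=1$. It states that, with probability above $1-\delta$, the loss over $T$ cases exceeds that of a fixed action by at most

$$4\eta(T)+\ln m+\sqrt{2T\ln(m/\delta)},\tag{2}$$

where $\eta(T)$ is the number of rounds begun. Section 4.4 shows that (2) does not hold in general.

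Exp3 uses importance weights and has regret $O(\sqrt{mT\ln m})$. Conversely, for $T\ge m\ge2$, every bandit algorithm has regret $\Omega(\sqrt{mT})$ on some Bernoulli instance [2]. Penalising actions without such weights tends to equalise their penalties. This effect is familiar from learning automata [3] and from the Wang–Landau algorithm [4], and our counterexample to (2) uses it.

Cesa-Bianchi et al. [5] asked a similar question about Boltzmann exploration on empirical means. They showed that monotone schedules are suboptimal, and gave an explore-then-commit schedule that needs both the horizon and the gap between the means. Mei et al. [6] proved convergence of the softmax gradient bandit at every constant rate. These two updates use play counts and sampling probabilities respectively, and (1) uses neither.

Repairing an algorithm through its step sizes alone is the theme of Shugart and Altschuler [7], who use negative steps in gradient descent-ascent. The tournament that we implement is of a standard kind, used for duelling bandits [8] and for bandits with constant memory [9]. Our contribution is to make (1) execute it.

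### 2.2 Misses and Regret in Stationary Queues

Losses are *stationary* if the vectors $\ell_t\in\{0,1\}^m$ are independent and identically distributed. Write $\mu_a$ for their means and $\mu_*=\min_a\mu_a$. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\ell_t(A_t)-T\mu_*.$$

In [1], the alternative closest to the true waiting time has loss 0 and all others have loss 1. We call stationary losses of this form a *stationary queue*. Every $\mu\in[0,1]^m$ with $\sum_a\mu_a=m-1$ arises from one.

Suppose that $\mu_*>0$, and put $\theta_a=\ln\mu_a$ and $\theta_*=\ln\mu_*$. Given the past, the misses in a round are independent draws from

$$q_a\propto e^{\theta_a-z_a},\tag{3}$$

stopped at the first repetition. A round thus contains at most $m+1$ misses. The expected number of misses of $a$ is $\mu_a$ times its expected number of plays, so

$$R_T=\sum_a\rho_a\,\mathbb E[\text{misses of }a\text{ in the first }T\text{ cases}],\qquad \rho_a=1-\frac{\mu_*}{\mu_a}.\tag{4}$$

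We call $\rho_a$ the *cost* of a miss of $a$. It satisfies $\rho_a\le\min\{1,\theta_a-\theta_*\}$.

### 2.3 Challenge: Adaptivity from a Fixed Schedule

A learner with square-root regret must compare similar actions for a long time and abandon poor ones early. A schedule faces three obstacles in doing so: (i) it cannot name an action, (ii) it cannot observe the outcome of a comparison, and (iii) the same rates must serve a run that is still comparing and a run that has already decided.

## 3 The Tournament Schedule

In this section we describe the building blocks of the schedule and how they are combined. Appendix A gives the exact parameters.

### 3.1 Architecture

When one action is much shallower than all others, it takes both misses of a round, and its depth grows by exactly $2\gamma_k$. Large rates therefore move actions predictably according to their *rank* in the order of depths. This addresses obstacle (i).

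When two actions are almost tied at the top, a round contains either two or three misses. The chance of three depends on the ratio of their means. Three further rounds restore the near-tie, leaving the pair deeper if there were three misses. The depth of the pair relative to a third action thus becomes a counter. Whether the pair has sunk past that action determines who receives the next penalties, which addresses (ii).

For (iii), the winner of a comparison is lifted by exactly the total penalty remaining in that comparison. It absorbs all of this penalty alone and returns to its place just as the comparison ends. Table 1 lists the resulting blocks.

**Table 1: Building blocks. Each is a fixed list of positive rates.**

| Block | Effect |
|---|---|
| SHIFT | Adds a prescribed amount to the depth at each rank |
| RESET | Erases large differences in depth and preserves small ones |
| COUNT | Samples the top two actions and stores a binomial counter |
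| BRANCH | Changes depths if the counter exceeds a threshold, then erases it |
| PROBE | Runs COUNT and BRANCH on two well-separated actions |
| TEST | Detects that the top action is better than the second |
| OPEN | Breaks the initial ties |

### 3.2 Algorithm

Let $S=\lceil\frac12\log_2(T/m)\rceil$, and let $r_0$ be the smallest odd integer that is at least $2\ln T$. The *radii* of stage $s$ are $r_0,r_0-2,\dots,3$, followed, if $s\ge1$, by $1,\frac12,\dots,2^{1-s}$.

**Algorithm 1: The tournament schedule**

```
 1: OPEN
 2: for s = 0, ..., S do
 3:    repeat m-1 times
 4:       for each radius r of stage s, twice in succession, do
 5:          TEST at radius r
 6:          SHIFT to exchange ranks 1 and 2
 7:       RESET
 8:       SHIFT to move rank 2 to the last rank
 9: SHIFT to lift rank 1 by T
10: use the rate 1/2 from here on
```

Lines 4–7 form a *duel* between the champion, at rank 1, and a challenger, at rank 2. Each stage presents every challenger once. Algorithm 1 has no data-dependent instruction, so it can be expanded into a list of numbers before the first case arrives.

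## 4 EVALUATION

In this section we evaluate schedules analytically. All proofs are in the appendices.

### 4.1 Metrics

For a schedule that depends on $T$, we measure the largest regret over all instances. For a horizon-free schedule, we ask only that $R_T/T\to0$ on each fixed instance.

### 4.2 Convergence Results

For $T\ge m\ge3$ and all stationary losses, a suitable schedule achieves

$$R_T=O\big((\sqrt{mT}+m^2)\ln^3T\big),$$

with an absolute implied constant (Theorem 1). The bound is trivial for $T\le m^2$, and Algorithm 1 attains it otherwise. By [2], when $T\ge m^3$ no bandit algorithm improves on it by more than a factor $O(\ln^3T)$.

Even on stationary queues alone, every algorithm has worst-case regret at least $\sqrt T/16$ (Proposition 4). For fixed $m\ge3$, the best worst-case regret of a tuned ASA on stationary queues is therefore $\sqrt T$ up to logarithmic factors.

### 4.3 Sensitivity Analysis

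The dependence on $T$ cannot be removed. For every $m\ge2$ and every schedule, some stationary queue has $\liminf R_T/T>0$ (Theorem 2). This includes negative, unbounded and oscillating schedules. On a suitable queue, the first nonzero rate can exactly cancel the advantage of the best action, and no later rate can recover it.

### 4.4 Accuracy of the Published Bound

Let $\gamma_k=1$. Suppose that one alternative is closest to the true waiting time with probability $0.9$, and that the others are equally likely. For fixed $m$, Theorem 3 shows that $\mathbb E\eta(T)$ grows linearly and that

$$R_T\ge0.73\,\frac{m-1}{\sqrt m}\,\mathbb E\eta(T)-O(\ln T).$$

The coefficient exceeds $5.2$ at $m=53$, which contradicts (2). No constant independent of $m$ can replace the 4.

## 5 DISCUSSION

The tournament schedule establishes what update (1) can achieve, and is not meant for deployment. Its rates can be as large as $\exp(O(\ln^2T+m\ln T))$, and the depths must be stored to high precision. In a real queue the observed wait reveals the loss of every alternative, so full-information exponential weights is a much simpler repair.

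Souza et al. ask for non-increasing rates. Theorem 2 covers every such schedule that is horizon-free, but the schedule of Theorem 1 is not monotone. Our results concern their Algorithm 1. They do not address the tuned sampling policy used in their experiments, or the measured makespans.

## 6 CONCLUSIONS

On stationary 0/1 losses with at least three actions, the limit of tuning ASA depends on whether the horizon is known. Without it, every deterministic schedule has linear regret on some queue. With it, and for $T\ge m^3$, positive learning rates alone attain the minimax bandit regret up to logarithmic factors. The best regret of horizon-dependent *monotone* schedules remains open, as does the known-horizon case $m=2$, where no third action is available to hold a counter.

## A Convergence of the Tournament Schedule

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $T\ge m\ge3$ there is a positive schedule, depending only on $m$ and $T$, such that for all stationary 0/1 losses*

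$$R_T\le C(\sqrt{mT}+m^2)\ln^3T.$$

### A.1 An Idealised Process

Since $R_T\le T$, we may assume $T>m^2$, and so $T\ge10$.

We may also assume $\mu_a\ge T^{-2}$ for all $a$. Indeed, ASA sees only the loss of the action played, so its law depends only on the means. Raising smaller means to $T^{-2}$ alters a coupled run with probability at most $1/T$, and alters the regret by at most 2. Hence $|\theta_a-\theta_b|\le2\ln T\le r_0$ for all $a,b$.

Set

$$\Lambda=\lceil5\ln T\rceil,\qquad g=\tfrac12\ln(T/m).$$

An action is *eligible* if $z_a<\min_bz_b+\Lambda$. The *idealised process* draws misses from (3) conditioned on eligibility. An ineligible action has $q_a\le T^2e^{-\Lambda}\le T^{-3}$. The real and idealised processes can therefore be coupled so that their first $T$ misses agree except with probability $m/T^2$. By (4),

$$R_T\le1+\mathbb E[\text{cost of the first }T\text{ idealised misses}].\tag{5}$$

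The rest of this appendix concerns the idealised process. Depths are understood up to a common additive constant, and we use the following terms.

- The *range* of a vector is its maximum minus its minimum.
- A vector is *spaced* if any two entries differ by at least $\Lambda$.
- Rank 1 is the smallest depth.
- The state is *at home with order* $(a_1,\dots,a_m)$ if $z_{a_i}=h_i:=2\Lambda i$.
- A *push of size* $\lambda>0$ is a round with rate $\lambda/2$. If only one action is eligible, the push adds $\lambda$ to its depth and changes nothing else.

We write $\mathbf e_i$ for the unit vectors, and $C_0$ for a sufficiently large absolute constant.

### A.2 Deterministic Blocks

**Lemma 1 (SHIFT).** *Let $v\in\mathbb R^m$ and $D\ge W+\Lambda+\|v\|_\infty$. On every spaced state of range at most $W$, the pushes $D+v_1,\dots,D+v_m$ add $v_i$ to the action of rank $i$, for each $i$.*

*Proof.* Each push puts the top action at least $\Lambda$ below every action not yet pushed. So the $i$-th push goes to the action that initially had rank $i$. The common increment $D$ is immaterial. ∎

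Whenever we use SHIFT, we choose $D$ large enough for all the states under consideration.

**Lemma 2 (RESET).** *Suppose that $z_{a_i}=Mx_i+\xi_i$, where the $x_i$ are integers with $x_i\equiv i\pmod m$, the range of $x$ is at most $2^{J+1}m$, and the range of $\xi$ is at most $M-\Lambda$. Apply $m$ pushes of size $2^jmM$ for each $j=J,J-1,\dots,0$. Then $\xi$ is unchanged and the $x_i$ become $m$ consecutive integers in some order. If initially $x_i\equiv i\pmod{m^2}$ for all $i$, the final state is $z_{a_i}=Mi+\xi_i$.*

*Proof.* While the $x_i$ have distinct residues modulo $m$, the state is spaced and is ordered as $x$ is. Each push then adds $\lambda=2^jm$ to the smallest $x_i$, which preserves the residues.

Suppose that $x$ has range at most $2\lambda$ and maximum $X$. An entry below $X-\lambda$ lands in $[X-\lambda,X)$ when pushed. After at most $m-1$ pushes the range is therefore at most $\lambda$, and further pushes of the same size preserve this bound. By induction on $j$, the final range is at most $m$. Since the residues are distinct, the final entries are $b+1,\dots,b+m$ for some integer $b$.

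The pushes add a multiple of $m^2$ to $\sum_ix_i$. Under the stronger congruence this gives $mb\equiv0\pmod{m^2}$. Hence $m$ divides $b$, and $x_i=b+i$. ∎

Call $v$ *admissible for $W$* if it is supported on the first three coordinates, sums to zero, and has $\|v\|_\infty\le W$.

**Lemma 3 (BRANCH).** *Let $W\ge\Lambda$ and $U=6m^2W$. Let $N\ge1$ and $0\le K_0\le N$ be integers, and let $v$ be admissible for $W$. There is a list of $O(m\ln(mN))$ pushes that turns*

$$z_{a_i}=w_i-U(N-K)\mathbf 1[i\le2]\qquad\text{into}\qquad z_{a_i}=w_i+v_i\mathbf 1[K>K_0],$$

*for every increasing spaced $w$ of range at most $W$ and every $K\in\{0,\dots,N\}$.*

*Proof.* Put $M=3W$, so that $U=2m^2M$. The input is spaced, with order $(a_1,\dots,a_m)$. A SHIFT whose vector depends on neither $w$ nor $K$ brings it to $z_{a_i}=Mx_i+w_i$, where

$$x_i=i+m^2(2K-2K_0-1)\ \ (i\le2),\qquad x_3=3,\qquad x_i=i+2m^2N\ \ (i\ge4).$$

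This state is spaced. Its first three ranks hold $(a_1,a_2,a_3)$ if $K\le K_0$, and $(a_3,a_1,a_2)$ otherwise.

Next SHIFT by $u=(0,\,v_1,\,v_1+v_2,\,0,\dots,0)$. In the first case $a_i$ gains $u_i$. In the second case $a_1,a_2,a_3$ gain $u_2,u_3,u_1$, which equal $u_1+v_1$, $u_2+v_2$ and $u_3+v_3$. In both cases

$$z_{a_i}=Mx_i+\xi_i,\qquad \xi_i=w_i+u_i+v_i\mathbf 1[K>K_0].$$

The gains are a permutation of $u$, whose range is $\|v\|_\infty\le W$. So $\xi$ has range at most $2W\le M-\Lambda$. Also $x_i\equiv i\pmod{m^2}$. A RESET with $J=O(\ln(mN))$ thus gives $z_{a_i}=Mi+\xi_i$. A final SHIFT by $(-Mi-u_i)_i$ completes the list. ∎

### A.3 Sampling Blocks

Define $f(d)=1/(1+\cosh d)$. This is the probability that two independent draws from two outcomes with odds $e^d$ differ. It decreases on $[0,\infty)$.

**Lemma 4 (COUNT).** *Given $W\ge\Lambda$, a real number $\omega$ and an integer $N\ge1$, put $U=6m^2W$. There is a list of $4N-1+2m$ pushes with the following effect. Suppose that $z_{a_i}=w_i$, where $w$ is increasing and spaced, with range at most $W$. Suppose that $c:=w_2-w_1-\omega$ lies in $[0,\Lambda)$, and put $d=c+\theta_{a_1}-\theta_{a_2}$. Then the final state is*

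$$z_{a_i}=w'_i-U(N-K)\mathbf 1[i\le2],\qquad K\sim\operatorname{Bin}(N,f(d)).$$

*Here either $w'=w$, or a* reversal *occurs and $w'=(w_2-c,\,w_1+c,\,w_3,\dots,w_m)$. A reversal has probability at most $3e^{-2d}$. During the middle $4N-1$ pushes, only $a_1$ and $a_2$ miss.*

*Proof.* SHIFT by $(0,-\omega,6UN,\dots,6UN)$. Now exactly $a_1$ and $a_2$ are eligible, with odds $e^d$. Put $V=U/2\ge2\Lambda$ and apply pushes of sizes $8V,5V,2V,V$.

Call the action that misses twice in the first of these pushes the *closer*. Call that push *split* if the other action also misses, which has probability $f(d)$. In units of $V$, the cumulative gains of the closer and the other action are

$$\begin{aligned}\text{not split:}&\quad(8,0)\to(8,5)\to(8,7)\to(8,8),\\ \text{split:}&\quad(8,4)\to(8,9)\to(10,9)\to(10,10).\end{aligned}$$

Before each of the last three pushes, the two depths differ by at least $V-c\ge\Lambda$, so these transitions are forced. The four pushes restore the gap $c$. They lower both actions by $4U$, or by $5U$ after a split.

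Apply this quadruple $N$ times, omitting the very last push, and let $K$ count the splits. The pair gains at most $5UN$, so no other action becomes eligible, and $K$ has the stated law. Put $G=4UN+UK$. The last closer now has gain $G$ and rank 2. The other action has gain $G-V$ and rank 1. The state is spaced.

Finally, SHIFT by $(V+\omega,0,-UN,\dots,-UN)$. For $i\ge3$, action $a_i$ ends at $w_i+5UN$. If the last closer is $a_1$, then $(a_1,a_2)$ end at $(w_1+G,\,w_2+G)$. Otherwise they end at $(w_2-c+G,\,w_1+c+G)$. Subtracting $5UN$ gives the stated form. The second case requires two of three independent draws to equal $a_2$, which has probability at most $3e^{-2d}$. ∎

For $v$ admissible for $W$, define PROBE$(W,\omega,v)$ as COUNT followed by BRANCH, with

$$N=\lceil C_0e^g\ln T\rceil,\qquad K_0=\lfloor\tfrac34Nf(g+2)\rfloor.$$

**Lemma 5 (PROBE).** *Assume the hypotheses of Lemma 4 and $d\ge g$. Except with probability $4m/T$, the following holds. The probe either adds $v_i$ to each $a_i$ (it* fires*) or leaves the state unchanged. It fires if $d\le g+2$, and does not fire if $d\ge g+3$.*

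*Proof.* A reversal has probability at most $3e^{-2g}=3m/T$. Without one, Lemma 3 applies, and the probe fires exactly when $K>K_0$.

We have $f(d)=1/(2\cosh^2(d/2))$, and $\cosh(x+\frac12)/\cosh x$ increases in $x$. Therefore

$$\frac{f(g+2)}{f(g+3)}\ge\Big(\frac{\cosh1.5}{\cosh1}\Big)^2>2.$$

So the mean of $K$ is at least $Nf(g+2)$ when $d\le g+2$, and at most half of this when $d\ge g+3$. Since $Nf(g+2)\ge\frac12C_0e^{-2}\ln T$, the multiplicative Chernoff bounds give error probability at most $1/T$. ∎

For a radius $r$, let $r'=r-2$ if $r\ge3$, and $r'=r/2$ if $r\le1$. All radii in Algorithm 1 are at least $T^{-1/2}$.

**Lemma 6 (TEST).** *For each radius $r$ and each $H\ge2\Lambda m$, there is a list of pushes with the following effect. Start at home with order $(a_1,\dots,a_m)$, and suppose that $\Delta=\theta_{a_1}-\theta_{a_2}$ satisfies $|\Delta|\le r$. Except with probability $5m/T$, one of the following occurs.*

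- *The test* continues*: the state is unchanged and $\Delta\ge-r'$.*
- *The test* exits*: $a_1$ is lifted by $H$, $a_3$ is lowered by $H$, nothing else changes, and $\Delta<0$.*

*If $r\le1$, the list contains $O(r^{-2}\ln T)$* sampling pushes*, in which only $a_1$ and $a_2$ miss. For every $r$, it contains $O((e^g+m)\ln T)$ other pushes.*

*Proof.* Put $v=H(\mathbf e_3-\mathbf e_1)$.

*Case $r\ge3$.* Use PROBE$(H,\,2\Lambda-g-r,\,v)$. Here $c=g+r<\Lambda$ and $d=g+r+\Delta\ge g$. Outside the exceptional event of Lemma 5, firing implies $\Delta<3-r\le0$, and not firing implies $\Delta>2-r$.

*Case $r\le1$.* First use COUNT with $W=H$, $\omega=2\Lambda-2$ and $N=\lceil C_0r^{-2}\ln T\rceil$. Its middle pushes are the sampling pushes. Here $c=2$, so $K\sim\operatorname{Bin}(N,f(2+\Delta))$.

A reversal now has constant probability, and must be undone without disturbing $K$. The state is spaced, with range at most $W'=H+UN$, where $U=6m^2H$. Apply

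$$\text{PROBE}\big(W',\ 2\Lambda-g-5,\ (2\Lambda-2)(\mathbf e_1-\mathbf e_2)\big).$$

Outside the exceptional event of Lemma 5, there are two possibilities.

- There was no reversal. The top gap is $2\Lambda$, so the probe has $c=g+5<\Lambda$ and $d=g+5+\Delta\ge g+4$. It leaves the state unchanged.
- There was a reversal. Then $a_2$ is on top and the gap is $2\Lambda-4$, so $c=g+1$ and $d=g+1-\Delta\in[g,g+2]$. The probe fires. Apart from the counter term, it moves $a_2$ from $h_1+2$ to $h_2$, and $a_1$ from $h_2-2$ to $h_1$.

In both cases $z_{a_i}=h_i-U(N-K)\mathbf 1[i\le2]$. Finish with BRANCH, using $W=H$, the vector $v$, and

$$K_0=\big\lfloor\tfrac N2\big(f(2)+f(2-r/2)\big)\big\rfloor.$$

Since $-f'$ is bounded away from zero on $[1,2]$, we have $f(2-r/2)-f(2)=\Omega(r)$. By Hoeffding's inequality, except with probability $1/T$, the test exits if $\Delta\le-r/2$ and continues if $\Delta\ge0$. This gives the stated alternatives. The counts of pushes follow from Lemmas 3 and 4. ∎

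### A.4 Duels and the Opening

We now fix the parameters of a duel. Line 6 of Algorithm 1 is a SHIFT by $2\Lambda(\mathbf e_1-\mathbf e_2)$. For each test, let $H$ be the total size of all pushes after that test and before line 7. These values are defined backwards from the last test. We enlarge the parameter $D$ of the SHIFT following each test so that $H$ is a positive multiple of $2\Lambda m^2$. Line 7 is a RESET with $M=2\Lambda$, and with $J$ large enough for the largest $H$.

The pushes of a test with parameter $H$ have total size at most $T^{O(1)}H$, and a duel has $O(\ln T)$ tests. Hence every $H$ is at most $\exp(O(\ln^2T))$, and line 7 takes $O(m\ln^2T)$ pushes.

**Lemma 7.** *Start a duel of stage $s$ at home with order $(a_1,\dots,a_m)$. Except with probability $O(m\ln T/T)$, the following statements hold.*

1. *The duel ends at home, with the same order or with $a_1$ and $a_2$ exchanged.*
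2. *The new champion $b$ satisfies $\theta_b\le\min\{\theta_{a_1},\ \theta_{a_2}+2^{-s}\}$.*
3. *Every miss in the sampling pushes at radius $r$ belongs to an action $a$ with $\theta_a\le\theta_{a_1}+r$.*

*Proof.* Initially $|\theta_{a_1}-\theta_{a_2}|\le r_0$. Each radius is tested in both orientations. If both tests at radius $r$ continue, then $|\theta_{a_1}-\theta_{a_2}|\le r'$, which is the hypothesis needed at the next radius. Thus Lemma 6 applies to every test up to and including the first exit. We discard the exceptional events of these tests. Statement 3 holds during them, because $|\theta_{a_1}-\theta_{a_2}|\le r$.

Suppose that no test exits. The number of exchanges is even, and RESET preserves the home state. So $a_1$ remains champion, and $|\theta_{a_1}-\theta_{a_2}|\le2^{-s}$.

Otherwise, at the first exit the better action $b\in\{a_1,a_2\}$ has depth $h_1-H$, and all others have depth at least $h_2$. The remaining pushes before line 7 have total size exactly $H$. Therefore $b$ is the only eligible action in all of them, which gives statement 3 for these pushes, and $b$ ends at depth $h_1$. The state now differs from home only by the extra depth $H$ of $a_3$. Since $H/(2\Lambda)$ is a multiple of $m^2$, RESET removes it and leaves $b$ as champion. ∎

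**Lemma 8 (OPEN).** *There is a list of positive rates that, with probability at least $1-1/T$, takes $z=0$ to a home state using $O(m^2\ln T)$ misses.*

*Proof.* Let $j=\lceil3\log_2T\rceil$, and use $\gamma_k=2\Lambda m\,3^k$ for $k=1,\dots,mj$. All depths are multiples of $2\Lambda m$, so only actions of minimal depth are eligible. By uniqueness of base-3 expansions, two actions are tied exactly when their miss counts have agreed in every round.

Since $3^k>2\sum_{i<k}3^i$, an action that misses in round $k$ becomes deeper than every action that does not. While $a$ does not miss, the number of other actions with depth at most $z_a$ therefore falls in every round. So $a$ misses at least once in any $m$ consecutive rounds.

Let $a$ and $b$ be tied, and generate a round from an infinite sequence of independent draws. Whether one of them misses is determined by the sequence with the labels $a$ and $b$ merged. Given that sequence, the merged labels are independent and identically distributed. If one of the two misses, they remain tied only if the first two such labels differ, which has probability at most $1/2$. They are thus tied after $mj$ rounds with probability at most $2^{-j}$. By a union bound, all depths are distinct except with probability $m^2T^{-3}\le1/T$.

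Now SHIFT by $(h_i)_i$, and apply RESET with $M=2\Lambda$, $\xi=0$ and $J=O(m\ln T)$. By the first conclusion of Lemma 2, the result is a home state. Both the opening rounds and these pushes contain $O(m^2\ln T)$ misses. ∎

### A.5 Proof of Theorem 1

Use Algorithm 1, in which line 8 is a SHIFT by $2\Lambda(0,m-2,-1,\dots,-1)$ and line 9 is a SHIFT by $-T\mathbf e_1$. All rates are positive and depend only on $m$ and $T$.

There are $O(m\ln T)$ duels. By Lemmas 7 and 8, the probability of any exceptional event is $O(m^2\ln^2T/T)$. These events contribute $O(m^2\ln^2T)$ to (5). Assume from now on that none occurs.

The champion's value of $\theta$ never increases. In each stage, every action other than the initial champion is the challenger once. After stage $s$, the champion $b$ therefore satisfies

$$\theta_b\le\theta_*+2^{-s}.\tag{6}$$

We divide the misses into three groups.

*Sampling pushes.* These occur only in stages $s\ge1$, at radii $r\ge2^{1-s}$. By (6) for stage $s-1$ and Lemma 7, each such miss costs at most $2r$. A push has at most three misses, so one test contributes $O(r^{-1}\ln T)$. Summing over radii, duels and stages gives

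$$O(m2^S\ln T)=O(\sqrt{mT}\ln T).$$

*Other misses before line 10.* Each costs at most 1. The $O(m\ln^2T)$ tests contribute

$$O\big(m(e^g+m)\ln^3T\big)=O\big((\sqrt{mT}+m^2)\ln^3T\big).$$

The RESETs of line 7 contribute $O(m^2\ln^3T)$. OPEN and the remaining SHIFTs contribute $O(m^2\ln^2T)$.

*Line 10.* The champion has been lifted by $T$, so it takes the next $T$ pushes of size 1. By (6), the first $T$ misses in this phase cost at most $T2^{-S}\le\sqrt{mT}$ in total.

Substituting these bounds into (5) proves the theorem. ∎

## B Lower Bounds

**Theorem 2.** *For every $m\ge2$ and every deterministic real sequence $(\gamma_k)$, there is a stationary queue on which $\liminf_{T\to\infty}R_T/T>0$.*

*Proof.* If all rates are zero, ASA plays uniformly, and any queue with unequal means will do. Otherwise let $\gamma_k$ be the first nonzero rate, put $x=e^{-2|\gamma_k|}$, and take

$$\mu_2=\dots=\mu_m=\frac{m-1}{m-1+x},\qquad\mu_1=x\mu_2.$$

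These means sum to $m-1$. Every miss of an action other than 1 costs $1-x>0$.

Let $E$ be the event that the only misses of round $k$ are two of action 2 (if $\gamma_k>0$) or two of action 1 (if $\gamma_k<0$). It has positive probability. On $E$, the update gives $\theta_1-z_1=\theta_2-z_2$.

By (1) and (3), the law of the later misses depends on the instance and the past only through $\theta-z$. On $E$, this law is therefore invariant under exchanging actions 1 and 2. The first $k$ rounds contain at most $k(m+1)$ misses. Hence, for each $j>k(m+1)$, the $j$-th miss belongs to an action other than 1 with probability at least $\mathbb P(E)/2$.

Each case is a miss with conditional probability at least $\mu_1$. So the first $n=\lfloor\mu_1T/2\rfloor$ misses occur within $T$ cases except with probability $e^{-\mu_1T/8}$. By (4),

$$R_T\ge(1-x)\Big[\tfrac12\mathbb P(E)\big(n-k(m+1)\big)-ne^{-\mu_1T/8}\Big],$$

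which grows linearly in $T$. ∎

**Theorem 3.** *Fix $m\ge2$ and let $\gamma_k=1$. On the stationary queue with $\mu_1=1/10$ and $\mu_a=1-1/(10(m-1))$ for $a\ge2$,*

$$\mathbb E\eta(T)\ge\frac{T}{10(m+1)},\qquad R_T\ge0.73\,\frac{m-1}{\sqrt m}\,\mathbb E\eta(T)-O(\ln T),$$

*where the implied constant depends on $m$. In particular, (2) fails for $m=53$, $\delta=1/T$ and all large $T$.*

*Proof.* The first inequality holds because each case is a miss with probability at least $1/10$, and a round has at most $m+1$ misses.

Write $\eta=\eta(T)$. Complete the last round, let $L_a$ count the misses of $a$ in rounds $1,\dots,\eta$, and put $L=\sum_aL_a$. Completion adds at most $m+1$ misses. Let $y=\theta-z$, so that finally $y_a=\theta_a-L_a$.

*Misses are shared equally.* An action with $y_a\le\max_by_b-3\ln T$ has $q_a\le T^{-3}$. With probability $1-O(T^{-2})$, no such action misses in the first $T$ rounds. The maximum of $y$ never increases, and a round lowers each entry by at most 2. On this event, for $T\ge3$, the range of $y$ thus stays at most $3\ln T+2$. Since $L\le(m+1)T$ always, we get $\mathbb EL_a=\mathbb EL/m+O(\ln T)$. As $\rho_a\ge8/9$ for $a\ge2$, (4) gives

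$$R_T\ge\frac89\cdot\frac{m-1}m\,\mathbb EL-O(\ln T).\tag{7}$$

*Rounds are long.* Let $\beta$ be the expected number of misses in a round with distribution $q$. Summing over $j\ge0$ the probability that the first $j$ draws are distinct gives the birthday formula [10]. With $\ln(1+x)\ge x-x^2/2$, it yields

$$\beta=\int_0^\infty e^{-u}\prod_a(1+q_au)\,du\ \ge\ \int_0^\infty e^{-u^2\|q\|_2^2/2}\,du=\frac{\sqrt{\pi/2}}{\|q\|_2}.$$

Put $Z=\sum_ae^{y_a}$ and $\kappa=(1-e^{-2})/2$. A round with miss counts $n_a\in\{0,1,2\}$ lowers $\ln Z$ by

$$-\ln\sum_aq_ae^{-n_a}\ \ge\ \sum_aq_a(1-e^{-n_a})\ \ge\ \kappa\sum_aq_an_a.$$

Wald's identity gives $\mathbb En_a=\beta q_a$. The conditional expected decrease is thus at least $\kappa\beta\|q\|_2^2\ge\kappa\pi/(2\beta)$. Since $\ln Z$ is at least the average of the $y_a$, its total decrease is at most $L/m+O(1)$.

Write $\beta_k$ for the value of $\beta$ in round $k$. The event $\{\eta\ge k\}$ is determined before round $k$, so $\mathbb E\sum_{k\le\eta}\beta_k=\mathbb EL$. By the Cauchy–Schwarz inequality,

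$$\frac{\mathbb EL}{m}+O(1)\ \ge\ \frac{\kappa\pi}2\,\mathbb E\sum_{k\le\eta}\frac1{\beta_k}\ \ge\ \frac{\kappa\pi}2\cdot\frac{(\mathbb E\eta)^2}{\mathbb EL}.$$

As $\sqrt{\kappa\pi/2}>0.824$, it follows that $\mathbb EL\ge0.824\sqrt m\,\mathbb E\eta-O(1)$. Together with (7), this proves the second inequality.

If (2) held against action 1 with $\delta=1/T$, taking expectations would give $R_T\le4\,\mathbb E\eta+O(\sqrt{T\ln T})$. For $m=53$ our coefficient exceeds $5.2$ and $\mathbb E\eta\ge T/540$, a contradiction for large $T$. ∎

The last bound is the standard two-point argument, included to cover the loss function of [1].

**Proposition 4.** *For $m\ge2$ and $T\ge1$, every algorithm has $R_T\ge\sqrt T/16$ on some stationary queue.*

*Proof.* Put $\varepsilon=1/(8\sqrt T)$. Consider the two queues in which the closest alternative is action 1 with probability $\frac12\pm\varepsilon$, and action 2 otherwise. Over $T$ cases, their relative entropy is at most $4T\varepsilon^2/(\frac14-\varepsilon^2)\le4/15$. By Pinsker's inequality, their total variation distance is below $1/2$.

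In each case, the probabilities of a suboptimal action under the two queues therefore sum to at least $1/2$. Every suboptimal action has gap at least $2\varepsilon$. The two regrets thus sum to at least $\varepsilon T=\sqrt T/8$. ∎
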